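# How Large Must Demands Be for Transportation with Minimum Quantity Commitment to Be Approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transportation problem with minimum quantity commitment (MQC), every carrier in use must receive at least $b$ cargos. With arbitrary nonnegative costs, the problem has no finite approximation factor for any $b\ge3$ unless $P=NP$. The known proof uses customers with one cargo each, and we ask what happens when customers are larger. Fix $b$ and a finite set of permitted demands, and let $g$ be the greatest common divisor of all these numbers. Assuming $P\neq NP$, we show that a finite factor is attainable if and only if every permitted demand is at least $b-g$. When the smallest permitted demand equals $b-g$ and $b\ge 3g$, the best factor is $\Theta(b/g)$, and the standard strengthened linear relaxation has integrality gap exactly $b/g$. We also drop the divisibility assumption. If all demands are at least $b-s$, where $2\le s<b$, the least violation of the MQC that permits a finite factor is $\Theta(\lceil s^2/b\rceil)$ cargos, again assuming $P\ne NP$. Both results rest on one algorithm, which groups customers into stars.

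*Key words:* minimum quantity commitment; complexity classification; integrality gap; star factors; approximation algorithms

## 1. Introduction

Let $I$ be a set of $m$ carriers and $J$ a set of $n$ customers. Customer $j$ has a positive integer demand of $d_j$ cargos, and carrier $i$ charges $c_{i,j}\ge0$ for each of them. An *allocation* is a nonnegative integer matrix $z$ with $\sum_i z_{i,j}=d_j$ for every $j$. Its cost is $\sum_{i,j}c_{i,j}z_{i,j}$, and the *load* of carrier $i$ is $\sum_j z_{i,j}$. Given a positive integer $b$, an allocation is *feasible* if
$$\sum_{j\in J}z_{i,j}=0\quad\text{or}\quad\sum_{j\in J}z_{i,j}\ge b,\qquad\text{for } i\in I. \tag{1}$$
The transportation problem with MQC, introduced by Lim, Wang, and Xu (2006), asks for a feasible allocation of minimum cost, which we denote by $OPT$. We assume $\sum_j d_j\ge b$, so that a feasible allocation exists. Costs need not be metric.

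Lim, Wang, and Xu proved that for every $b\ge3$ no polynomial algorithm has a finite approximation factor unless $P=NP$. Their reduction gives each customer a single cargo. At the other extreme, if every demand is at least $b$, each customer can simply use its cheapest carrier. This paper asks where, between these extremes, the problem becomes approximable.

The answer is not monotone in $b$. To illustrate, suppose that every customer has 100 cargos. For $b=200$ the problem can be solved exactly in polynomial time. For $b=150$ it is $NP$-hard, but it has a 3-approximation. For the smaller commitment $b=140$ it has no finite factor unless $P=NP$. Under the same assumption, the values of $b$ above 100 that admit a finite factor are exactly
$$101,\ 102,\ 104,\ 105,\ 110,\ 120,\ 125,\ 150,\ 200.$$

Our first result, Theorem 1, gives this classification for every fixed $b$ and every finite set of permitted demands. It also determines, in each case, the integrality gap of the strengthened model of Lim, Wang, and Xu.

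A divisibility condition is fragile, so we also ask what can be done when demands are merely close to $b$. Say that an allocation has *violation at most $v$* if every nonzero load is at least $b-v$. Suppose all demands are at least $b-s$. The cheapest-carrier allocation then has violation at most $s$. For $1\le s<b/2$, Theorem 3 reduces the violation to
$$v=\left\lceil \frac{s(s-1)}{b-1}\right\rceil$$
at a cost of at most $b/(v+1)$ times $OPT$. Theorem 2 shows that this quadratic order is best possible for any finite cost factor unless $P=NP$. For example, let $b=1000$ and let all demands be at least 900. A violation of 10 cargos is then attainable with a finite factor, and a violation of 4 is not.

We review related work in §2. In §3 we give the model and state the complexity results. Section 4 presents the algorithm and its analysis, and §5 concludes. The reductions are in the appendices.

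## 2. Literature Review

Besides their hardness result, Lim, Wang, and Xu (2006) gave a strengthened mixed-integer model, a rounding heuristic with no proven guarantee, and a greedy $2b$-approximation for metric costs. With opening costs added, the metric problem is known as lower-bounded facility location. Guha, Meyerson, and Munagala (2000) and Karger and Minkoff (2000) gave algorithms that violate the lower bounds. Svitkina (2010), Ahmadian and Swamy (2012), and Li (2019) obtained constant factors without violation. All these guarantees use the triangle inequality. Kolliopoulos and Moysoglou (2013) studied integrality gaps of strengthened relaxations.

For nonmetric costs, minimum quantities have been studied in network flows (Krumke and Thielen 2011, Thielen and Westphal 2013) and in several other models (Sieber 2020). The closest classification is that of Arulselvan et al. (2018) for matchings with lower quotas. They restrict degrees, quotas, and treewidth, and each applicant is a single unit. The case $b=2$ is polynomial by the work on simplex matching (Anshelevich and Karagiozova 2011) and on weighted general factors (Dudycz and Paluch 2017, Kobayashi 2022). In the related transportation problem with market choice, Damcı-Kurt, Dey, and Küçükyavuz (2015) showed that demands of at most two are tractable. We know of no earlier classification of the MQC problem by its demands, nor of a finite factor for nonmetric costs in which $b\ge 3g$ and some demands are below $b$, with $g$ the greatest common divisor of $b$ and the demands.

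We use several known ideas. When all demands equal $b-1\ge2$, deciding whether $OPT=0$ turns out to be the problem of partitioning a graph into stars with between 1 and $b-1$ leaves. That problem was solved by Las Vergnas (1978) and by Amahashi and Kano (1982). Our algorithm uses the slot rounding of Shmoys and Tardos (1993). The reduction in Appendix C adapts a gadget from scheduling with assignment restrictions (Ebenlendr, Krčál, and Sgall 2014; see also Lenstra, Shmoys, and Tardos 1990).

## 3. The Model and Its Complexity

### 3.1. The Linear Programming Relaxation

Relaxing the binary variables in the strengthened model of Lim, Wang, and Xu gives
$$LP=\min\ \sum_{i\in I}\sum_{j\in J}c_{i,j}z_{i,j} \tag{2}$$
$$\text{s.t.}\quad \sum_{i\in I}z_{i,j}=d_j,\qquad\text{for } j\in J, \tag{3}$$
$$bx_i\le\sum_{j\in J}z_{i,j},\qquad\text{for } i\in I, \tag{4}$$
$$0\le z_{i,j}\le d_jx_i,\quad 0\le x_i\le1,\qquad\text{for } i\in I,\ j\in J. \tag{5}$$
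Clearly $LP\le OPT$. The *integrality gap* of a class of instances is the least $\rho\ge1$ such that $OPT\le\rho\, LP$ throughout the class. It is infinite if there is no such $\rho$.

### 3.2. Classification by Demands

Fix $b$ and a finite nonempty set $\mathcal D$ of positive integers. Let $\mathrm{MQC}(b,\mathcal D)$ be the problem restricted to instances with minimum quantity $b$ and all demands in $\mathcal D$. Put
$$d=\min\mathcal D,\qquad g=\gcd(\mathcal D\cup\{b\}).$$
Since $g$ divides both $b$ and $d$, exactly one of the following four cases applies.

**Theorem 1.** *The problem $\mathrm{MQC}(b,\mathcal D)$ behaves as follows.*

1. *If $d\ge b$, it is solvable in polynomial time, and the integrality gap is 1.*
2. *If $d=b-g$ and $b=2g$, it is solvable in polynomial time, and the integrality gap is infinite.*
3. *If $d=b-g$ and $b\ge3g$, it has a polynomial $(b/g)$-approximation, and the integrality gap is exactly $b/g$. It is $NP$-hard to approximate within any constant factor smaller than $1+(b/g-2)/95$.*
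4. *If $d\le b-2g$, it is $NP$-hard to decide whether $OPT=0$, even for costs in $\{0,1\}$. Hence no finite factor is attainable unless $P=NP$. The integrality gap is infinite.*

*Proof.* Once the set of carriers in use is fixed, the problem is a minimum cost flow problem whose supplies and lower bounds are multiples of $g$. Thus any feasible allocation can be converted, in polynomial time and at no extra cost, into one whose entries are multiples of $g$. Dividing $b$ and all demands by $g$ therefore divides both $OPT$ and $LP$ by $g$ and preserves approximation factors. We may assume $g=1$.

In Case 1, sending every customer to its cheapest carrier is feasible and costs $\sum_j d_j\min_i c_{i,j}\le LP$.

In Case 2, we have $b=2$ and $d=1$. Split the customers into single cargos. We seek a cheapest subgraph of a complete bipartite graph in which every cargo has degree 1 and no carrier has degree 1. Such a problem is polynomial whenever no set of allowed degrees has a gap of two or more consecutive integers (Dudycz and Paluch 2017, Kobayashi 2022). For the integrality gap, take three unit customers and one carrier for each pair of them. A carrier charges 0 to its pair and 1 to the third customer. Setting $x_i=1/2$, and $z_{i,j}=1/2$ wherever $c_{i,j}=0$, gives $LP=0$. A triangle has no perfect matching, so $OPT>0$.

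In Case 3, the approximation factor and the upper bound on the gap follow from Theorem 3 below with $s=1$. The two lower bounds are proved in Appendix B.

Case 4 is proved in Appendix A. □

The hardness result of Lim, Wang, and Xu is Case 4 with $\mathcal D=\{1\}$. For exact optimization, our classification also holds in the metric version. The reductions for Cases 3 and 4 have integer costs in $[0,M]$, with $M$ polynomially bounded. Adding $M$ to every cost changes the cost of all allocations equally, and numbers in $[M,2M]$ always satisfy the triangle inequality. So the metric version is polynomial in Cases 1 and 2 and strongly $NP$-hard in Cases 3 and 4.

The next theorem limits what can be gained by violating the MQC.

**Theorem 2.** *Fix integers $2\le s<b$ and $0\le v<\lfloor s/2\rfloor/\lceil b/s\rceil$. For instances with all demands at least $b-s$ and costs in $\{0,1\}$, it is $NP$-hard to distinguish between the following two cases:*

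1. *$OPT=0$.*
2. *Every allocation with violation at most $v$ has positive cost.*

*Proof.* See Appendix C.

## 4. A Star Rounding Algorithm

Throughout §§4.1 and 4.2, let $s$ be an integer with $1\le s<b/2$, and assume $d_j\ge b-s$ for all $j$. The numbers $b$, $s$, and $d_j$ are now part of the input and may be written in binary. Set
$$v=\left\lceil\frac{s(s-1)}{b-1}\right\rceil,\qquad \beta=b-v,\qquad \rho=\frac{b}{v+1}.$$
Since $s\le b-1$, we have $v+1\le s<b/2$, and so $\rho>2$.

### 4.1. The Algorithm

Subtract $\min_i c_{i,j}$ from all costs of customer $j$. This lowers $LP$ and the cost of every allocation by the same nonnegative constant, so it suffices to prove a guarantee for the reduced costs. Each customer $j$ now has a carrier $o(j)$ of cost zero.

Call customer $j$ *small* if $d_j<\beta$ and *large* otherwise, and let $S$ be the set of small customers. For $j\in S$, define the *shortfall* $s_j=b-d_j$ and the *need* $r_j=\beta-d_j=s_j-v$. Then
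$$v+1\le s_j\le s<d_u,\qquad\text{for } j\in S,\ u\in J. \tag{6}$$

The idea is to let each small customer $j$ send its whole demand to one carrier, and to let a partner $u$ add the missing $r_j$ cargos. The partner may be left with a remainder too small to ship alone, so we charge for that remainder in advance. For $j\in S$ and $u\ne j$, define
$$w_{j,u}=\begin{cases}\min_{i}\ \bigl(d_jc_{i,j}+d_uc_{i,u}\bigr), & u\text{ small},\\[2pt] \min_{i}\ \bigl(d_jc_{i,j}+(r_j+\beta-1)c_{i,u}\bigr), & u\text{ large},\end{cases} \tag{7}$$
and let $i(j,u)$ be a minimizing carrier. Note that $w_{j,u}=w_{u,j}$ when both customers are small. Partners are chosen through the assignment program
$$AP=\min\ \sum_{j\in S}\sum_{u\ne j}w_{j,u}f_{j,u} \tag{8}$$
$$\text{s.t.}\quad\sum_{u\ne j}f_{j,u}=1\ \ (j\in S),\qquad \sum_{j\in S\setminus\{u\}}s_jf_{j,u}\le d_u\ \ (u\in J),\qquad f\ge0. \tag{9}$$

This program allows a customer to have a partner and to be a partner at the same time. The algorithm removes such conflicts afterward by forming stars. A *star* consists of a center and a nonempty set of leaves, where all leaves are small customers.

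**Algorithm 1: Star Rounding.**

1. Solve (8)–(9), and round the solution to a partner $\pi(j)\neq j$ for each $j\in S$, as in Lemma 2.
2. Form the digraph on $J$ with arcs $j\to\pi(j)$ for $j\in S$.
3. While some arc $j\to u$ has a tail $j$ with no incoming arc, make $j$ a leaf of center $u$. Delete this arc, and delete the arc leaving $u$ if there is one.
4. The remaining arcs form disjoint cycles. Cut each cycle into paths of two or three vertices, and make each path a star centered at its second vertex.
5. For each leaf $j$ with center $u$, give carrier $i(j,u)$ all $d_j$ cargos of $j$ and $r_j$ cargos of $u$.
6. If a center $u$ has at least $\beta$ cargos left, give them to $o(u)$. Otherwise give them to $i(j,u)$ for one of its leaves $j$.
7. Give all cargos of each customer $u$ outside the stars to $o(u)$.

### 4.2. Analysis

**Theorem 3.** *Suppose $1\le s<b/2$ and all demands are at least $b-s$. For arbitrary nonnegative costs, Algorithm 1 runs in polynomial time and returns an allocation with violation at most $v=\lceil s(s-1)/(b-1)\rceil$ and cost at most $\frac{b}{v+1}\,LP$. In particular, if $b\ge3$ and all demands are at least $b-1$, it returns a feasible allocation of cost at most $b\cdot LP$.*

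The proof uses three lemmas. The first relates the two linear programs.

**Lemma 1.** *The program (8)–(9) is feasible, and $AP\le\rho\, LP$.*

*Proof.* Let $(x,z)$ be optimal for (2)–(5). By (4) and (5), the row $z_i=(z_{i,j})_{j\in J}$ of each carrier lies in the pointed cone
$$K=\Bigl\{\zeta\in\mathbb R^J_+:\ b\,\zeta_j\le d_j\sum_{u\in J}\zeta_u\ \text{ for } j\in S\Bigr\}.$$

We first find the extreme rays of $K$. Since $d_j>b/2$, a nonzero $\zeta$ that is tight for $j$ has more than half of its mass in coordinate $j$. It is therefore tight for at most one $j\in S$. An extreme ray has $n-1$ linearly independent tight constraints, so it has at most two nonzero coordinates.

Write $\chi_j$ for the $j$th unit vector. A ray with one nonzero coordinate is spanned by some $\chi_u$, and $u$ must be large. A ray with two nonzero coordinates is tight for some $j\in S$, so it is spanned by $d_j\chi_j+s_j\chi_u$ with $u\ne j$. Consequently there are numbers $y_{i,j,u}\ge0$ such that
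$$z_i=\sum_{j\in S}\sum_{u\ne j}y_{i,j,u}\,(d_j\chi_j+s_j\chi_u)+h_i, \tag{10}$$
where $h_i\ge0$ is supported on the large customers. In particular,
$$LP\ge\sum_{i,j,u}y_{i,j,u}\,(d_jc_{i,j}+s_jc_{i,u}). \tag{11}$$

Put $y_{j,u}=\sum_iy_{i,j,u}$. Define $\mathrm{in}(u)=\sum_{j\in S\setminus\{u\}}s_jy_{j,u}$ for every $u$, and $\mathrm{out}(u)=\sum_{j\ne u}y_{u,j}$ for small $u$. Summing (10) over the carriers and using (3), we obtain
$$\mathrm{in}(u)+d_u\,\mathrm{out}(u)=d_u\ \ (u\text{ small}),\qquad \mathrm{in}(u)\le d_u\ \ (u\text{ large}). \tag{12}$$

Now let each small customer choose as partners both the customers that help it and the customers that it helps:
$$f_{j,u}=\begin{cases}y_{j,u}+\dfrac{s_u}{d_j}\,y_{u,j}, & u\text{ small},\\[6pt] y_{j,u}, & u\text{ large}.\end{cases}$$
By (12), $\sum_uf_{j,u}=\mathrm{out}(j)+\mathrm{in}(j)/d_j=1$. For large $u$, the capacity constraint in (9) is the second part of (12). For small $u$, (6) gives $s_js_u/d_j\le d_u$, and so
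$$\sum_{j\in S\setminus\{u\}}s_jf_{j,u}=\mathrm{in}(u)+\sum_{j\in S\setminus\{u\}}\frac{s_js_u}{d_j}\,y_{u,j}\le\mathrm{in}(u)+d_u\,\mathrm{out}(u)=d_u.$$
Thus $f$ is feasible.

It remains to bound its cost. For $j\in S$, (6) gives
$$\frac{s_j+\beta-1}{s_j}\le1+\frac{\beta-1}{v+1}=\rho. \tag{13}$$
If $u$ is small, a unit of $y_{i,j,u}$ adds 1 to $f_{j,u}$ and $s_j/d_u$ to $f_{u,j}$. Its contribution to (8) is at most
$$\Bigl(1+\frac{s_j}{d_u}\Bigr)(d_jc_{i,j}+d_uc_{i,u})\le 2d_jc_{i,j}+(s_j+\beta-1)c_{i,u},$$
because $s_j<d_u\le\beta-1$. If $u$ is large, its contribution is at most $d_jc_{i,j}+(r_j+\beta-1)c_{i,u}$, which obeys the same bound. By (13) and $\rho>2$, this bound is at most $\rho\,(d_jc_{i,j}+s_jc_{i,u})$. Comparing with (11) completes the proof. □

The second lemma explains the quadratic violation. Rounding overloads a partner by fewer than $s$ cargos. An overloaded partner serves at least about $b/s$ customers, so each of them has to give up only about $s^2/b$ cargos.

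**Lemma 2.** *One can find in polynomial time partners $\pi(j)\ne j$, for $j\in S$, such that*
$$\sum_{j\in S}w_{j,\pi(j)}\le AP\qquad\text{and}\qquad\sum_{j:\,\pi(j)=u}r_j\le d_u\quad\text{for } u\in J.$$

*Proof.* We apply the rounding of Shmoys and Tardos (1993). We repeat the argument because we need a strict inequality. Let $f$ be optimal for (8)–(9). Give each $u$ exactly $\lceil\sum_jf_{j,u}\rceil$ slots of capacity one. Pour the amounts $f_{j,u}$ into these slots in nonincreasing order of $s_j$, filling each slot before starting the next.

The result is a fractional bipartite matching of weight $AP$ that covers $S$. Its support contains an integral matching that covers $S$ and has no greater weight. Let $\pi(j)$ be the owner of the slot matched to $j$.

Define the *content* of a slot as the sum, over all $j$, of $s_j$ times the amount of $j$ in the slot. The contents of the slots of $u$ add up to at most $d_u$. A customer matched to the first slot has shortfall at most $s$. A customer matched to a later slot has shortfall at most the content of the preceding slot, which is full. The last slot has positive content that is not used in this estimate. Hence the total shortfall assigned to $u$ is less than $d_u+s$, and by integrality
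$$\sum_{j:\,\pi(j)=u}s_j\le d_u+s-1. \tag{14}$$

Since $s_j\le s$ and $v/s\ge(s-1)/(b-1)$, we have
$$r_j\le\Bigl(1-\frac vs\Bigr)s_j\le\frac{b-s}{b-1}\,s_j. \tag{15}$$
Moreover, $d_u\ge b-s$ implies $(b-s)/(b-1)\le d_u/(d_u+s-1)$. Combining this with (14) and (15) gives the claim. □

**Lemma 3.** *Steps 3 and 4 produce disjoint stars that cover $S$. The needs of the leaves of each center $u$ add up to at most $d_u$. The sum of $w_{j,u}$ over all leaves $j$, with $u$ the center of $j$, is at most $\sum_{j\in S}w_{j,\pi(j)}$.*

*Proof.* In Step 3, a vertex loses its outgoing arc as soon as it becomes a leaf or a center, so it cannot become a leaf afterward. A leaf has no incoming arc, so it cannot become a center afterward. The stars are therefore disjoint. The leaves of $u$ belong to $\pi^{-1}(u)$, and Lemma 2 bounds their total need.

When Step 3 ends, the tail of every remaining arc is also a head. Outdegrees are at most one, so the remaining arcs form disjoint directed cycles, each of length at least two. Their vertices are exactly the small customers not yet in a star. Every integer at least two is a sum of twos and threes, so Step 4 can be carried out.

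The stars of Step 4 have at most two leaves. By (15) and $2s\le b-1$, every need is at most $(b-s)/2$. Two needs therefore add up to at most $b-s\le d_u$.

Finally, distinct leaves are joined to their centers by distinct arcs of the digraph. An arc is used against its direction only in Step 4. There both ends are small, and the weight is symmetric. □

*Proof of Theorem 3.* By Lemma 3, each center has enough cargos for Step 5, and every customer in Step 7 is large. Each carrier used in Step 5 receives $d_j+r_j=\beta$ cargos. Steps 6 and 7 either add cargos to such a carrier or give a carrier at least $\beta$ cargos at once. Every nonzero load is thus at least $\beta=b-v$.

Shipments to $o(u)$ in Steps 6 and 7 are free. Consider the other shipments made on account of a leaf $j$ with center $u$, all of which go to $i(j,u)$. The leaf contributes $d_j$ cargos. The center contributes at most $d_u$ cargos if it is small, and at most $r_j+\beta-1$ if it is large. By (7), these shipments cost at most $w_{j,u}$. Lemmas 3, 2, and 1 now bound the total cost by $AP\le\rho\,LP$.

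The weights take $O(mn^2)$ operations to compute. The program (8)–(9) has $O(n^2)$ variables, and the matching has at most $2n$ slots. The running time is therefore polynomial. □

### 4.3. Tightness of the Violation

Theorems 2 and 3 together determine the order of the violation that is needed.

**Corollary 1.** *Assume $P\ne NP$, and fix $2\le s<b$. Let $v^*$ be the least violation that a polynomial algorithm can guarantee, together with a finite cost factor relative to $OPT$, on instances whose demands are all at least $b-s$. Then*
$$\left\lceil\frac{s^2}{6b}\right\rceil\le v^*\le\left\lceil\frac{2s^2}{b}\right\rceil.$$
*If also $s<b/2$, then*
$$\left\lceil\frac{\lfloor s/2\rfloor}{\lceil b/s\rceil}\right\rceil\le v^*\le\left\lceil\frac{s(s-1)}{b-1}\right\rceil,$$
*and in particular $v^*=1$ when $s(s-1)<b$.*

*Proof.* The lower bounds follow from Theorem 2, using $\lfloor s/2\rfloor\ge s/3$ and $\lceil b/s\rceil\le2b/s$. For $s<b/2$, the upper bounds follow from Theorem 3. For $s\ge b/2$, the cheapest-carrier allocation has violation at most $s\le2s^2/b$. □

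If cost is measured against $LP$, the violation in Theorem 3 is exactly optimal whenever $s$ divides $b-1$. To see this, let $t=(b-1)/s$ and $d=b-s=(t-1)s+1$. Take $s$ red customers and $d$ blue customers, all of demand $d$. For each red–blue pair, take a carrier that charges 0 to that pair and 1 to all other customers.

Give every carrier $x_i=1/s$, one cargo of its red customer, and $d/s$ cargos of its blue customer. This shows that $LP=0$. In an allocation of cost zero, every blue customer uses some carrier. Hence some red customer belongs to at least $\lceil d/s\rceil=t$ carriers in use. Any $t$ of them together hold at most $td+d$ cargos, so one has load at most
$$d+\frac dt=b-\frac{s(s-1)}{b-1}.$$
Every allocation with a smaller violation than that of Theorem 3 therefore has positive cost.

## 5. Conclusion

For fixed $b$ and a fixed finite set of demands, the nonmetric transportation problem with MQC has a finite approximation factor exactly when no demand falls short of $b$ by more than the common divisor $g$, assuming $P\ne NP$. Apart from the matching case $b=2g$ with smallest demand $g$, the strengthened relaxation has a finite gap in exactly the same cases. For demands at least $b-s$ with $s\ge2$, the violation that must be tolerated has order $\lceil s^2/b\rceil$.

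Two constants remain open. In Case 3 of Theorem 1, the best polynomial factor lies between $1+(b/g-2)/95$ and $b/g$. In Corollary 1, the bounds on the violation differ by a factor tending to two when $s/b\to0$ and $s^2/b\to\infty$.

## Appendix A. Pools and the Proof of Case 4 of Theorem 1

In all three appendices we describe an instance by listing *links*, which are carrier–customer pairs. A link costs zero unless stated otherwise. Every pair that is not a link costs $M$.

**Pools.** Suppose $g=1$ and $d<b$, and put $\delta=b-d$. Choose $d'\in\mathcal D$, and let $\gamma=\gcd(d',\delta)$. By Bézout's identity, there are positive integers $p$ and $t$ with
$$pd'-t\delta=\gamma.$$
A *pool* consists of $p$ customers of demand $d'$, called *sources*, together with $t$ customers of demand $d$, called *anchors*, and one carrier for each anchor. This carrier is linked only to its anchor and to the $p$ sources. Anchors have no other links. Cargos that the sources send to carriers outside the pool are *exported*.

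**Lemma 4.** *In a feasible allocation that uses only links, a pool exports at most $\gamma$ cargos. Conversely, if it exports at most $\gamma$ cargos, its remaining cargos can be placed on its own carriers at zero cost with every load at least $b$.*

*Proof.* Each anchor's carrier must be used, and it needs $\delta$ cargos from the sources. The sources hold $t\delta+\gamma$ cargos in total. Each source is linked to all $t\ge1$ carriers of the pool, which gives the converse. □

The converse also holds for fractional exports in (2)–(5), with $x_i=1$ on the carriers of the pool.

**The reduction.** In Case 4 we have $\delta\ge2$. If $\delta$ divided every element of $\mathcal D$, it would also divide $b=d+\delta$, contradicting $g=1$. We can therefore choose $d'$ not divisible by $\delta$. Then $q=\delta/\gamma$ is an integer and $q\ge2$.

An instance of three-dimensional matching consists of disjoint sets $A_1,A_2,A_3$ and a set of triples $T\subseteq A_1\times A_2\times A_3$. A matching is a set of pairwise disjoint triples. When the three sets have equal size, deciding whether some matching covers them all is $NP$-complete (Garey and Johnson 1979). Given such an instance, take $M=1$ and create the following:

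- a customer of demand $d$ for each element of $A_1$;
- a pool for each element of $A_2\cup A_3$;
- for each triple $(a_1,a_2,a_3)\in T$, a carrier and $q-2$ private pools. The carrier is linked to customer $a_1$ and to all sources of $q$ pools, namely those of $a_2$ and $a_3$ and the private ones.

Suppose a perfect matching exists. Give the carrier of each matched triple the $d$ cargos of $a_1$ and $\gamma$ cargos from each of its $q$ pools. Its load is $d+q\gamma=b$. Lemma 4 completes this to a feasible allocation of cost zero.

Conversely, suppose a feasible allocation has cost zero. For each $a_1\in A_1$, choose a carrier that it uses. This carrier needs at least $\delta=q\gamma$ cargos from its $q$ pools. By Lemma 4, it takes the entire export of each of them. The chosen triples are therefore disjoint, and they form a perfect matching.

**The integrality gap.** Let each of $A_1,A_2,A_3$ be a copy of $\{0,1\}$, and let $T$ consist of the four triples with even sum. Any two of them intersect, so $OPT>0$. Each element lies in exactly two triples. Give the carrier of each triple $x_i=1/2$, together with $d/2$ cargos of $a_1$ and $\gamma/2$ cargos from one source in each of its pools. Its load is $b/2$. Constraint (5) holds because $\gamma\le d'$, and no pool exports more than $\gamma$. Hence $LP=0$. □

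## Appendix B. The Lower Bounds in Case 3 of Theorem 1

Here $g=1$ and $d=b-1\ge2$. All customers below have demand $d$. We use pools with $d'=d$, $p=1$, and $t=d-1$. Each pool thus has a single source and can export one cargo.

**The integrality gap.** Take $M=d$, one pool with source $u$, two further customers 1 and 2, and three further carriers:

- carrier 1 is linked to customer 1 and to $u$;
- carrier 2 is linked to customer 2 and to $u$;
- carrier 3 is linked to customer 1 at cost 0 and to customer 2 at cost 1.

Consider the fractional solution
$$x_1=\frac1b,\qquad x_2=x_3=\frac db,$$
$$z_{1,1}=\frac db,\quad z_{1,u}=\frac1b,\qquad z_{2,2}=\frac{d^2}b,\quad z_{2,u}=\frac db,\qquad z_{3,1}=\frac{d^2}b,\quad z_{3,2}=\frac db.$$
Each of the three carriers has load $bx_i$ and satisfies (5). Customers 1 and 2 each send $d$ cargos, and the pool exports one. Thus $LP\le d/b$.

A feasible allocation that uses a pair other than a link costs at least $d$. Consider one that uses only links. If carrier 2 were used, it would need all $d$ cargos of customer 2 and the exported cargo. Customer 1 would then be alone on carrier 1 or 3 and could not reach load $b$. So carrier 2 is unused, and customer 2 sends all $d$ cargos to carrier 3. Hence $OPT\ge d\ge b\cdot LP$.

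**Hardness of approximation.** Chlebík and Chlebíková (2006) proved that it is $NP$-hard to approximate the maximum size of a three-dimensional matching within any constant factor smaller than $95/94$. Suppose we have a polynomial algorithm for $\mathrm{MQC}(b,\mathcal D)$ with constant factor $\alpha<1+(d-1)/95$. Note that $\alpha<d$.

Given $(A_1,A_2,A_3,T)$ and an integer $1\le N\le|A_1|$, take $M=d|A_1|$ and create the following:

- a pool for each element of $A_2\cup A_3$, and $|A_1|-N$ further *reserve* pools;
- for each $a\in A_1$, two customers $a$ and $\bar a$, a private pool, and two carriers $O_a$ and $R_a$;
- for each triple $(a,a_2,a_3)\in T$, a carrier linked to $a$ and to the sources of the pools of $a_2$ and $a_3$.

Carrier $O_a$ is linked at cost 0 to $\bar a$ and to all reserve sources, and at cost 1 to $a$. Carrier $R_a$ is linked to $a$ and to the source of its private pool.

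Suppose there is a matching of size $N$. Every $\bar a$ sends its $d$ cargos to $O_a$. A matched $a$ sends one cargo to $O_a$ and $d-1$ cargos to the carrier of its triple, which also takes one cargo from each of its two pools. An unmatched $a$ sends its $d$ cargos to $R_a$, which also takes the export of the private pool. In that case $O_a$ takes the export of a reserve pool, a different one for each unmatched $a$. With Lemma 4, this gives $OPT\le N$.

The algorithm then returns a feasible allocation of cost at most $\alpha N<M$, which uses only links. Every $O_a$ is in use and needs a cargo from $a$ or from a reserve pool. The reserve pools export at most $|A_1|-N$ cargos. Hence we can choose $N$ elements $a$ that each send at least one cargo to $O_a$.

Such an $a$ either sends all $d$ cargos to $O_a$, at cost $d$, or also uses another carrier. That carrier receives at most $d-1$ cargos from $a$, so it needs two more. It cannot be $R_a$. It must therefore be the carrier of a triple, and it takes the exports of both of its pools.

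Choosing one such triple for each $a$ of the second kind gives a matching. If its size is $\mu$, then
$$\mu+d(N-\mu)\le\alpha N,\qquad\text{and so}\qquad \mu\ge\Bigl(1-\frac{\alpha-1}{d-1}\Bigr)N.$$
The coefficient of $N$ is a constant larger than $94/95$. Trying every $N$ and keeping the largest matching found would approximate three-dimensional matching within a constant factor smaller than $95/94$. Since $d-1=b-2$, the stated bound follows. □

## Appendix C. Proof of Theorem 2

Satisfiability is $NP$-complete for formulas in conjunctive normal form in which each literal occurs in at most two clauses. This follows from Tovey (1984), who allows three occurrences per variable, by eliminating the variables that occur with only one sign.

Put $h=\lfloor s/2\rfloor$ and $t=\lceil b/s\rceil-1\ge1$. Then $ts\ge b-s$, and the hypothesis on $v$ reads $(t+1)v<h$. Given a formula, take $M=1$ and create the following:

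- For each literal, a source of demand $ts$ and $t-1$ anchors of demand $b-s$. Each anchor has its own carrier, linked to the anchor and to this source.
- For each variable, a customer of demand $b-s$ and one carrier for each of its two literals. Each carrier is linked to this customer and to the source of its literal.
- For each clause, a customer of demand $b-h$ and one carrier for each of its literals. Each carrier is linked to this customer and to the source of its literal.
- One extra customer of demand $b$, and one extra carrier linked to it and to all sources.

All demands are at least $b-s$.

Suppose the formula has a satisfying assignment. Each source gives $s$ cargos to the carrier of each of its anchors and has $s$ cargos left. Each variable customer uses the carrier of its false literal, whose source adds $s$ cargos. Each clause customer uses the carrier of one of its true literals, whose source adds $h$ cargos. A true literal is asked for at most $2h\le s$ cargos in this way. The anchors use their own carriers, and all remaining cargos go to the extra carrier. Thus $OPT=0$.

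Conversely, suppose an allocation has cost zero and violation at most $v$. For each variable, choose a carrier that its customer uses, and declare the corresponding literal false.

If some clause were unsatisfied, its customer would use the carrier of a false literal. The source of that literal would have to give at least $s-v$ cargos to each of its $t-1$ anchor carriers, at least $s-v$ to the variable's carrier, and at least $h-v$ to the clause's carrier. The total is
$$ts+h-(t+1)v>ts,$$
which exceeds its demand. Hence the formula is satisfiable. □
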